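# Tight Complexity Bounds for Quantile-Based Shortest Paths with Gaussian Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical shortest path problem minimizes expected travel time. We study the problem of minimizing an upper quantile of travel time when the edge times are independent Gaussians. An exact algorithm taking time $N^{O(\log N)}$ on $N$ vertices has been known since 2006, and the existence of a polynomial algorithm has remained open. We show that the quasi-polynomial bound is optimal under the Exponential Time Hypothesis, even on planar graphs. Under the Strong Exponential Time Hypothesis, we also show that $1/2$ is the best exponent of $1/\varepsilon$ in a fully polynomial approximation scheme. For minimum $s$–$t$ cuts, the same criterion is NP-hard. The proofs start from a decomposition in which one auxiliary scalar couples all stages of a decision, and use that scalar as shared memory.

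## 1. INTRODUCTION

Shortest path algorithms are basic tools in transportation, communication and planning. Random edge times cause no difficulty if the goal is to minimize the mean, because each time can be replaced by its expectation.

A traveler with a deadline needs a different criterion: the smallest time budget that suffices with probability $\alpha>1/2$. For independent Gaussian edge times, this quantile is the mean of the path plus a multiple of its standard deviation. It is not additive, so subpaths of optimal paths need not be optimal.

Nikolova et al. (2006) gave an exact $N^{O(\log N)}$ algorithm for this model, and Nikolova (2010) gave a fully polynomial approximation scheme. The first result makes NP-hardness implausible, but leaves open whether the problem can be solved in polynomial time. The same question arises in robust optimization with axis-parallel ellipsoidal uncertainty. There it has also been asked whether any tractable combinatorial problem becomes NP-hard under this criterion (Buchheim and Kurtz 2018).

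Our decomposition of the criterion resembles the treatment of quantiles in reinforcement learning by Jiang et al. (2023). They discard a positive factor that does not affect the direction of improvement, and they let one auxiliary scalar equilibrate faster than the policy. With that scalar frozen, the objective is an ordinary expectation.

The Gaussian criterion admits two similar steps, and we ask how much the scalar can compute. A path remembers only its current vertex, which carries $\log_2N$ bits. The scalar is visible at every edge, and we make it carry $\Theta(\log^2N)$ bits that the path can read repeatedly. This suffices to check an assignment against every clause of a formula.

The paper makes three contributions.

- Under the Exponential Time Hypothesis (ETH), the problem has no $N^{o(\log N)}$ algorithm. This holds on planar graphs with $O(\log^2N)$-bit data and matches the known upper bound.
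- Under the Strong Exponential Time Hypothesis (SETH), no approximation scheme runs in time $\varepsilon^{-(1/2-\delta)}$ times a polynomial in the input length, for any $\delta>0$. The exponent $1/2$ is attainable.
- The corresponding minimum $s$–$t$ cut problem is NP-hard, which answers the question from robust optimization.

We are not aware of an earlier superpolynomial lower bound for this path problem that applies to arbitrary algorithms.

Section 2 reviews earlier work, and Section 3 sets up the decomposition. Sections 4 and 5 treat paths and cuts, and Section 6 concludes. All proofs are in the appendices.

## 2. RELATED WORK

### 2.1. Risk-Averse Combinatorial Optimization

The reduction of a concave two-criterion objective to a one-parameter family of linear problems is classical. Ishii et al. (1981) use it to solve the Gaussian spanning tree problem in polynomial time, and Henig (1986) studies it for paths. Bertsimas and Sim (2004) obtain the same objective from ellipsoidal uncertainty. Nikolova et al. (2006) enumerate the solutions of the parametric problem to maximize the probability of on-time arrival. That enumeration also minimizes the quantile.

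### 2.2. Quantile Optimization with a Tracked Scalar

Hu et al. (2022) optimize quantiles by stochastic approximation on three timescales. Jiang et al. (2023) remove one timescale by dropping the density from the quantile gradient, so that only a scalar has to be tracked. The decomposition in Section 3.3 has a similar form.

### 2.3. Parametric Complexity and Concave Minimization

When edge lengths are linear in one parameter, the shortest path value has at most $N^{O(\log N)}$ breakpoints (Gusfield 1980). Carstensen (1983) proved a matching lower bound, which Mulmuley and Shah (2001) simplified and Gajjar and Radhakrishnan (2019) extended to planar graphs. These are the closest earlier results. We borrow from them the three-copy recursion and the use of a row offset as memory.

Their bounds show that enumeration is slow, but do not constrain other algorithms. Our new ingredient is a choice of weights that puts all the designated paths exactly on one level curve of the objective, with short numbers and with digits that can be tested separately.

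Other ingredients also have precedents. Parabolas and rapidly increasing weights appear in the hardness proofs of Pardalos and Vavasis (1991) and Matsui (1996) for general polytopes. Encoding $\log^2N$ Boolean variables in an instance of size $N$ goes back at least to Megiddo and Vishkin (1988). Planar representations of Monge matrices are studied by Chang and Ophelders (2020).

## 3. Problem Formulation & Preliminaries

### 3.1. Stochastic Network

A *network* is a directed or undirected graph with $N$ vertices, an origin $s$ and a destination $t\ne s$. Edge $e$ has travel time $\mathcal N(\mu_e,v_e)$, independently of the other edges, where $\mu_e\ge0$ and $v_e\ge1$ are integers. For any edge weights $w$ and edge set $P$, we write $w(P)=\sum_{e\in P}w_e$.

### 3.2. Quantile-Based Criterion

Fix a rational $\alpha\in(1/2,1)$, and let $z=\Phi^{-1}(\alpha)>0$, where $\Phi$ is the standard normal distribution function. The problem is to find an $s$–$t$ path minimizing
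$$q(\alpha;P)=\mu(P)+z\sqrt{v(P)}. \tag{1}$$
This is also the worst-case cost of $P$ over the ellipsoid $\{c:\sum_e(c_e-\mu_e)^2/v_e\le z^2\}$.

Given an integer $r\ge1$, call $P$ *good* if $\mu(P)+\sqrt{v(P)}\le r$. The next lemma lets us work with this condition for every $\alpha$. It applies to any family of nonempty feasible edge sets.

**Lemma 1.** *In polynomial time, the means and variances can be rescaled, adding $O(\log 2r)$ bits to each, with the following effect. If the original instance has a good solution, then every solution within a factor $1+1/(4r^2)$ of the minimum of (1) in the rescaled instance is good in the original one.*

### 3.3. Decomposition of the Criterion

If $r>\mu(P)$, then
$$\mu(P)+\sqrt{v(P)}-r=\frac{v(P)-(r-\mu(P))^2}{\sqrt{v(P)}+r-\mu(P)}. \tag{2}$$
The denominator is positive, so only the numerator matters.

Accordingly, a *signed network* is an acyclic directed graph with two rational weights $a_e,b_e$ on each edge. The *excess* of a path is
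$$\Delta(P)=b(P)-a(P)^2=\min_{\lambda\in\mathbb R}\Big\{\lambda^2+\sum_{e\in P}(b_e-2\lambda a_e)\Big\}. \tag{3}$$
Here $\lambda$ plays the role of the fast variable. For a fixed path it equilibrates at $a(P)$, and for fixed $\lambda$ the problem is additive.

**Lemma 2.** *Consider a signed network on $N$ vertices in which no edge enters $s$ or leaves $t$. Suppose its weights are integers with $|a_e|\le W$ and $|b_e|\le W^2$, for an integer $W\ge1$. In polynomial time one can compute positive integers $r\le6WN^2$, $\mu_e\le r$ and $v_e\le r^2$ with this property: an $s$–$t$ path $P$ of the underlying undirected graph is good if and only if it respects all edge directions and $\Delta(P)\le0$.*

Because all parts of a path share $\lambda$, they pay for disagreeing about its value.

**Lemma 3.** *Let $P$ consist of segments $P_1,\dots,P_J$, whose weights have been multiplied by $1/J$, and connecting edges with $a_e=0$ and total $b$-weight $\beta$. Then*
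$$\Delta(P)=\beta+\frac1J\sum_{i=1}^J\Delta(P_i)+\min_\lambda\frac1J\sum_{i=1}^J\big(\lambda-a(P_i)\big)^2, \tag{4}$$
*where $a(P_i)$ and $\Delta(P_i)$ refer to the weights before multiplication.*

The last term in (4) is the variance of the numbers $a(P_i)$.

## 4. Complexity of Quantile-Based Shortest Paths

We first build a signed network whose zero-excess paths encode words. We then use it to check a formula and derive the two lower bounds.

### 4.1. Storing a Word in One Scalar

Fix integers $k\ge1$ and $H\ge2$, and set
$$M=24H,\qquad u_m=4M^{k-m}\quad(1\le m\le k).$$
We define layered signed networks $G_m(\gamma)$ for $0\le m\le k$. Each layer has $H$ vertices, called *rows* and numbered $0,\dots,H-1$. The parameter $\gamma$ is unrestricted for $m=0$ and satisfies $|\gamma|\le u_m/2$ otherwise.

The network $G_0(\gamma)$ has two layers. For each row $y$ it has one edge $y\to y$, with $a=\gamma y$ and $b=\gamma^2y^2$.

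For $m\ge1$, write $u=u_m$ and define
$$\gamma_1=\gamma_3=\tfrac32(\gamma-u),\qquad \gamma_2=3u,$$
$$\psi(y,y')=\gamma y+u(y'-y),\qquad 
\omega(y,y')=\frac{\psi(y,y')^2}{2}-\frac{(\gamma_1y)^2}{3}-\frac{(\gamma_2y')^2}{6}.$$
The network $G_m(\gamma)$ is assembled in three steps.

1. Place $G_{m-1}(\gamma_1)$, $G_{m-1}(\gamma_2)$ and $G_{m-1}(\gamma_3)$ in series, and multiply all their weights by $1/3$.
2. Join consecutive copies by complete bipartite graphs, called *links of level $m$*. Every link edge has $a=0$.
3. Give $b$-weight $\omega(y,y')$ to the edge $y\to y'$ of the first link and to the edge $y'\to y$ of the second.

The recursion is well defined because $|\gamma_i|\le3u_m$, which is at most $u_{m-1}/2$ when $m\ge2$.

For a row $y$ and a word $d=(d_1,\dots,d_m)\in\mathbb Z^m$, we define a *canonical path* $P_m(y,d)$. For $m=0$ it is the edge $y\to y$. For $m\ge1$, put $d^-=(d_1,\dots,d_{m-1})$ and follow
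$$P_{m-1}(y,d^-),\qquad P_{m-1}(y+d_m,d^-),\qquad P_{m-1}(y,d^-)$$
through the three copies. This path begins and ends in row $y$. It exists exactly when $y+\sum_{i\in T}d_i$ is a row for every $T\subseteq\{1,\dots,m\}$. In particular, its digits satisfy $|d_i|<H$.

Write $x_m(d)=\sum_{i=1}^m u_id_i$.

**Lemma 4.** *For $1\le m\le k$ and $|\gamma|\le u_m/2$, the following hold.*

*(a) Distinct words with all digits of absolute value less than $H$ have values of $x_m$ at least $7u_m/8$ apart.*

*(b) The canonical path $P_m(y,d)$ has $a=x_m(d)+\gamma y$ and $\Delta=0$.*

*(c) Every other path from the first to the last layer of $G_m(\gamma)$ has $\Delta\ge u_m^2/16$.*

As a toy example, take $k=1$ and $\gamma=0$. A path using rows $y_1,y_2,y_3$ in the three copies has
$$a=4y_2-2y_1-2y_3,\qquad b=8(y_2-y_1)^2+8(y_2-y_3)^2,\qquad \Delta=4(y_1-y_3)^2.$$
Zero excess forces a return to the starting row, although no edge sees both $y_1$ and $y_3$.

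### 4.2. Lower Bound for Exact Solution

The links are not planar. The next lemma replaces them by grids.

**Lemma 5.** *Let $c$ be an $H\times H$ matrix satisfying*
$$c(i,j)-c(i,j-1)\le c(i-1,j)-c(i-1,j-1)\qquad(1\le i,j<H). \tag{5}$$
*There is a weighted acyclic graph on $O(H^2)$ vertices in which the minimum weight of a route from input $y$ to output $y'$ is $c(y,y')$. It can be drawn without crossings in a rectangle, with inputs and outputs in the same order on opposite sides. Each weight is zero, an entry of $c$, or a difference of two entries.*

The main reduction requires no complexity assumption.

**Theorem 1.** *From a CNF formula with $n\ge2$ variables and $J\ge1$ clauses, one can construct, in time $J^{O(1)}2^{O(\sqrt n)}$, a planar acyclic network and an integer $r$ such that*
$$J2^{\sqrt n}\le N\le J2^{O(\sqrt n)},\qquad r\le J^3\,2^{n+O(\sqrt n\log n)},\qquad \mu_e\le r,\quad v_e\le r^2.$$
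*The network has a good path if and only if the formula is satisfiable. This remains true when edge directions are ignored.*

We use the two standard hypotheses originating with Impagliazzo and Paturi (2001).

**Assumption 1 (ETH).** *There is a $c>0$ such that 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$.*

**Assumption 2 (SETH).** *For every $\delta>0$ there is a $w$ such that $w$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.*

**Theorem 2.** *If Assumption 1 holds, then no algorithm minimizes (1) in time $N^{o(\log N)}$. This holds even for planar networks, acyclic or undirected, with $O(\log^2N)$-bit data. The same bound holds for maximizing the probability of arrival by a given deadline that exceeds the minimum mean travel time.*

With the upper bound of Nikolova et al. (2006), this determines the complexity as $N^{\Theta(\log N)}$ under ETH, up to a polynomial in the input length. The problem is then neither polynomially solvable nor NP-hard.

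The bit length in Theorem 2 is also of the smallest possible order. With $o(\log^2N)$-bit data, dynamic programming over the total variance takes time $N^{o(\log N)}$.

### 4.3. Rate of Approximation

The following upper bound is the standard tangent approximation; compare Diakonikolas and Yannakakis (2008). We include it to show that our lower bound is sharp.

**Proposition 1.** *For $0<\varepsilon\le1$, a path within a factor $1+\varepsilon$ of the minimum of (1) can be found with $O(\varepsilon^{-1/2}\log 2V)$ ordinary shortest path computations, where $V=\sum_ev_e$.*

**Theorem 3.** *If Assumption 2 holds, then for every $\delta\in(0,1/2)$, no algorithm finds such a path in time $\varepsilon^{-(1/2-\delta)}$ times a polynomial in the input length. This holds even for planar networks, acyclic or undirected.*

## 5. Extension to Minimum Cuts

Now let $P$ range over the edge sets of $s$–$t$ cuts in an undirected network. Then (1) is the $\alpha$-quantile of the cost of the chosen cut. The mean-based problem is solved by a maximum flow computation.

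A cut can represent interactions between all pairs of digits at once. The recursion of Section 4 is therefore unnecessary, and the reduction has polynomial size.

**Theorem 4.** *Minimizing (1) over the $s$–$t$ cuts of an undirected network is NP-hard.*

## 6. Conclusions

We have determined the complexity of the Gaussian quantile shortest path problem under ETH, and the optimal exponent of its approximation schemes under SETH. Both results use the scalar that makes the criterion additive as a memory shared by the whole path. Under ETH, the same criterion leaves spanning trees polynomial, makes paths quasi-polynomial, and makes $s$–$t$ cuts NP-hard. A natural next question is where bipartite perfect matching belongs in this classification.

## Appendix A: Supplements for Section 3

*Proof of Lemma 1.* Put $\theta=1/r^2$. We first show that a solution that is not good satisfies
$$\mu(P)+\sqrt{v(P)}\ge r(1+\theta/3).$$
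If $\mu(P)\ge r$, this follows from $v(P)\ge1$. Otherwise, $x=r-\mu(P)$ is an integer in $[1,r]$ and $v(P)\ge x^2+1$. Hence $\sqrt{v(P)}-x\ge1/(2x+1)\ge1/(3r)$.

Compute positive integers $p,j$, with $j=O(\log 2r)$, such that $p/2^j$ approximates the constant $z$ to relative error $\theta/100$. Replace $\mu_e$ by $p\mu_e$ and $v_e$ by $4^jv_e$. The new quantile of each solution is within a factor $1\pm\theta/100$ of $2^jz\big(\mu(P)+\sqrt{v(P)}\big)$. The claim follows from
$$(1+\theta/3)(1-\theta/100)>(1+\theta/4)(1+\theta/100)\qquad(0<\theta\le1).\qquad\square$$

*Proof of Lemma 2.* Number the vertices $0,\dots,\ell$ in topological order, where $\ell=N-1$, with $s$ first and $t$ last. For an edge $e=(i,j)$, put $h_e=j-i\in[1,\ell]$. Define
$$L=3W\ell,\qquad r=L(2\ell+1),\qquad \mu_e=2Lh_e-a_e,\qquad v_e=b_e+2La_e+3WLh_e.$$
Then $r\le6WN^2$, $0<\mu_e\le r$, and $0<W(L-W)\le v_e\le(L+W)^2\le r^2$.

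A directed $s$–$t$ path has $h(P)=\ell$ and $|a(P)|\le W\ell=L/3$. Therefore
$$r-\mu(P)=L+a(P)>0,\qquad v(P)=(L+a(P))^2+\Delta(P).$$
By (2), it is good exactly when $\Delta(P)\le0$.

A path that uses some edge backward has $h(P)\ge\ell+2$. Its mean is at least $(2L-W)(\ell+2)\ge r+2L$, so it is not good. $\square$

*Proof of Lemma 3.* For each segment,
$$\lambda^2-2\lambda a(P_i)+b(P_i)=\Delta(P_i)+(\lambda-a(P_i))^2.$$
Average over $i$, add $\beta$, and minimize over $\lambda$ using (3). $\square$

## Appendix B: Supplements for Section 4

*Proof of Lemma 4.* For (a), suppose that two words first differ at index $j$. Their values differ by at least
$$u_j-2H\sum_{j<i\le m}u_i\ge u_j\Big(1-\frac{2H}{M-1}\Big)\ge\frac78u_m.$$

We prove (b) and (c) by induction. In $G_0(\gamma)$, every path between the two layers is canonical and satisfies (b) with $x_0=0$.

Let $m\ge1$ and $u=u_m$. A path $P$ through $G_m(\gamma)$ consists of segments $Q_1,Q_2,Q_3$ and two link edges. We apply (4) with $J=3$. By induction, each $\Delta(Q_i)$ is nonnegative. Since $|\gamma_i|\le3u$, the total $b$-weight of the link edges satisfies
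$$\beta\ge-2\Big(\frac13+\frac16\Big)(3uH)^2=-9u^2H^2.$$
There are three cases, of which the first two require $m\ge2$.

*Case 1: some segment is not canonical.* By induction and $u_{m-1}=24Hu$,
$$\Delta(P)\ge\frac{u_{m-1}^2}{48}-9u^2H^2=3u^2H^2.$$

*Case 2: all segments are canonical, but their words are not all equal.* Let $Q_i$ start in row $y_i$. We have $|\gamma_iy_i|\le3uH$. By (a) and the inductive form of (b), two of the numbers $a(Q_i)$ differ by at least
$$\frac78u_{m-1}-6uH=15uH.$$
The variance of three numbers $a_1,a_2,a_3$ is $\frac19\sum_{i<j}(a_i-a_j)^2$. Hence $\Delta(P)\ge25u^2H^2-9u^2H^2=16u^2H^2$.

*Case 3: $Q_i=P_{m-1}(y_i,d^-)$ for a common word $d^-$.* Put $p_i=\gamma_iy_i$, $\psi_1=\psi(y_1,y_2)$ and $\psi_3=\psi(y_3,y_2)$. The definitions give
$$a(Q_i)=x_{m-1}(d^-)+p_i,\qquad \frac13\sum_ip_i=\frac{\psi_1+\psi_3}{2},\qquad \beta=\frac{\psi_1^2+\psi_3^2}{2}-\frac13\sum_ip_i^2.$$
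The common term $x_{m-1}(d^-)$ does not affect the variance in (4). Thus
$$\Delta(P)=\frac{\psi_1^2+\psi_3^2}{2}-\Big(\frac{\psi_1+\psi_3}{2}\Big)^2=\frac{(u-\gamma)^2(y_1-y_3)^2}{4}.$$
If $y_1\ne y_3$, this is at least $u^2/16$, because $|\gamma|\le u/2$. If $y_1=y_3$, then $P$ is canonical with $d_m=y_2-y_1$. In that case $\Delta(P)=0$ and
$$a(P)=x_{m-1}(d^-)+\psi_1=x_m(d)+\gamma y_1.$$
Every canonical path arises in this last way, so (b) and (c) follow. $\square$

*Proof of Lemma 5.* Take grid vertices $(i,j)$ for $0\le i,j<H$, with the following edges:

- input $y\to(y,0)$, of weight $c(y,0)$;
- $(i,j-1)\to(i,j)$, of weight $c(i,j)-c(i,j-1)$;
- $(i,j)\to(i-1,j)$, of weight zero;
- $(0,y')\to$ output $y'$, of weight zero.

A route from $y$ to $y'$ enters each column $j=1,\dots,y'$ once, at some height $i\le y$. By (5), that step costs at least $c(y,j)-c(y,j-1)$. The route therefore weighs at least $c(y,y')$. Equality holds if it stays at height $y$ until column $y'$ and then descends.

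Draw the inputs along the left side of the grid and the outputs along the bottom. Their cyclic order is inputs $H-1,\dots,0$, followed by outputs $0,\dots,H-1$. This is the cyclic order required for the rectangle. $\square$

*Proof of Theorem 1.* Let $k=\lceil\sqrt n\rceil$ and $H=k2^k$. Partition the variables into $k$ groups of size at most $k$, allowing empty groups. An integer $d$ specifies an assignment to a group through the binary digits of $d\bmod2^k$. We say that this assignment satisfies a clause if it makes one of the clause's literals true.

*Construction.* Take junction vertices $s=w_0,w_1,\dots,w_J=t$ and one copy of $G_k(0)$ for each clause. For the $j$-th copy, add zero-weight edges from $w_{j-1}$ to rows $0,\dots,k-1$ of its first layer, and from those rows of its last layer to $w_j$.

For each $m$, consider the earliest link of level $m$ in this copy. Add a penalty of $1$ to the $b$-weight of its edge $m-1\to y'$ whenever the assignment to group $m$ specified by $y'-(m-1)$ does not satisfy clause $j$. Finally, multiply all weights by $1/J$.

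The canonical path $P_k(y,d)$ crosses the earliest link of level $m$ along $y\to y+d_m$. For $0\le y<k$, it therefore avoids all penalties exactly when the assignment to group $y+1$ specified by $d_{y+1}$ satisfies the clause.

*Correctness.* By Lemmas 3 and 4, every $s$–$t$ path has nonnegative excess. The excess is zero exactly when all $J$ segments are canonical, avoid all penalties, and have the same $a$-weight. Since $\gamma=0$, Lemma 4(a,b) shows that the last condition means they share one word $d$. That word then specifies an assignment satisfying every clause.

Conversely, encode a satisfying assignment by $d\in\{0,\dots,2^k-1\}^k$. For each clause, choose a group $m$ that satisfies it and follow $P_k(m-1,d)$. This path exists because its rows lie between $0$ and $k-1+k(2^k-1)=H-1$. The resulting $s$–$t$ path has excess zero.

*Planarity.* In a link of level $m$, the only term of $\omega(y,y')$ that involves both rows is $-u_m(u_m-\gamma)yy'$, where $|\gamma|\le u_m/2$. Within $G_k(0)$, this link has been multiplied by $3^{-(k-m)}$. For either link of that level, the left side of (5) minus the right side is therefore at most
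$$-3^{-(k-m)}u_m^2/2\le-8.$$
Penalties change this difference by at most $2$, and the factor $1/J$ preserves its sign.

We may thus replace every link by the graph of Lemma 5, using its weights as $b$-weights and setting $a=0$. The resulting network is planar. Every old path has a new counterpart with the same $a$ and $b$. Every new path projects to an old path with the same $a$ and no larger $b$. The existence of a path with $\Delta\le0$ is unchanged.

*Size.* There are $\Theta(J3^kH^2)$ vertices, which gives the stated bounds on $N$.

Every parameter $\gamma$ in the recursion is a multiple of $2^{-k}$ and has absolute value at most $3u_1$. Since $3u_1H=M^k/2$, the weights of $G_k(0)$ satisfy $|a_e|\le M^k/2$ and $|b_e|\le M^{2k}/4$. After adding penalties and taking the differences in Lemma 5, we still have $|b_e|\le M^{2k}$.

The denominators of the $a$-weights divide $6^kJ$, and those of the $b$-weights divide $6\cdot12^kJ$. Multiply the $a$-weights by $D=6^{k+1}J$ and the $b$-weights by $D^2$. This makes all weights integers and multiplies every excess by $D^2$. Lemma 2 now applies with
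$$W=DM^k=6^{k+1}J(24k2^k)^k=J\,2^{n+O(\sqrt n\log n)}.$$
It yields the required network, with $r\le6WN^2$. All steps take time polynomial in $N$ and $\log W$. $\square$

*Proof of Theorem 2.* A 3-CNF formula has $J=O(n^3)$ distinct clauses. Theorem 1 gives $\log N=\Theta(\sqrt n)$ and data with $O(n)=O(\log^2N)$ bits. After the rescaling of Lemma 1, an optimal path is good if and only if the formula is satisfiable. Goodness can be checked in integer arithmetic. An $N^{o(\log N)}$ algorithm would therefore solve 3-SAT in time $2^{o(n)}$, contrary to Assumption 1.

For the last assertion, use the network of Theorem 1 with deadline $r$. A path is good exactly when its probability of on-time arrival is at least $\Phi(1)$. The proof of Lemma 2 shows that $r$ exceeds the mean of every directed $s$–$t$ path. $\square$

*Proof of Proposition 1.* For $\lambda>0$, define
$$q_\lambda(P)=\mu(P)+\frac z2\Big(\frac{v(P)}{\lambda}+\lambda\Big)\ge q(\alpha;P).$$
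Minimizing $q_\lambda$ is an ordinary shortest path problem. Let $\eta=1/\lceil\varepsilon^{-1/2}\rceil$. Solve this problem for every $\lambda=2^i(1+j\eta)$ with integers $0\le i\le\log_2V$ and $0\le j\le1/\eta$, and return the best path found.

For an optimal path $P^*$, one of these values has the form $\lambda=\rho\sqrt{v(P^*)}$ with $1\le\rho\le1+\eta$. Since $(\rho+\rho^{-1})/2\le1+\eta^2/2$, we obtain $q_\lambda(P^*)\le(1+\varepsilon/2)q(\alpha;P^*)$. The remaining slack allows $z$ to be replaced by a rational approximation with relative error $\varepsilon/100$. $\square$

*Proof of Theorem 3.* Apply Theorem 1 and Lemma 1 to a $w$-CNF formula, for which $J=O(n^w)$. The resulting input has length $2^{o(n)}$. With $\varepsilon=1/(4r^2)$, an approximate solution decides satisfiability, and
$$\varepsilon^{-(1/2-\delta)}=(2r)^{1-2\delta}\le2^{(1-2\delta)n+o(n)}.$$
The proposed algorithm would solve $w$-SAT in time $O(2^{(1-\delta)n})$ for every fixed $w$, contrary to Assumption 2. $\square$

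## Appendix C: Supplements for Section 5

*Proof of Theorem 4.* We reduce from the problem of deciding whether a graph $F$ on $\{1,\dots,n\}$ has an independent set of size at least $\kappa$, where $1\le\kappa\le n$.

*A quadratic encoding.* In this proof, set $u_i=n5^i$. For $i\ne j$, let $c_{ij}=4u_iu_j+2n\,\mathbf 1\{ij\in F\}$. For $x,x'\in\{0,1\}^n$, define
$$a=\sum_iu_i(x_i+x_i'),\qquad b=\sum_{i\ne j}c_{ij}x_ix_j'+2\sum_iu_i^2(x_i+x_i')+\kappa-\sum_ix_i.$$
With $\delta_i=x_i-x_i'$, expansion gives
$$b-a^2=2\sum_iu_i^2\delta_i^2-\Big(\sum_iu_i\delta_i\Big)^2+\kappa-\sum_ix_i+2n\sum_{i\ne j:\ ij\in F}x_ix_j'. \tag{6}$$

Suppose $x\ne x'$, and let $i$ be the largest index with $\delta_i\ne0$. Then $|\sum_ju_j\delta_j|\le5u_i/4$. The first two terms of (6) sum to at least $7u_i^2/16>n$, so $b-a^2>0$.

If $x=x'$, then (6) is nonpositive exactly when $x$ is the indicator of an independent set of size at least $\kappa$.

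*Representation by cuts.* Create vertices $s,t$ and $p_i,p_i'$ for $1\le i\le n$. Identify cuts with pairs $(x,x')$ by setting $x_i=1$ when $p_i$ is on the side of $s$, and $x_i'=1$ when $p_i'$ is on the side of $t$.

For $i\ne j$, add an edge $p_ip_j'$ with mean zero and variance $c_{ij}/2$. The indicator that this edge is cut equals $1-x_i-x_j'+2x_ix_j'$. These edges therefore contribute variance $\sum_{i\ne j}c_{ij}x_ix_j'$ plus an affine function with integer coefficients.

Join each nonterminal vertex to both $s$ and $t$. Exactly one of its two terminal edges is cut. Positive integer weights on these edges can represent any integer affine function $g_0+\sum_{j=1}^{2n}g_j\xi_j$ of the binary variables $\xi=(x,x')$, provided that
$$g_0\ge\sum_{j=1}^{2n}(1+|g_j|). \tag{7}$$
To do so, give weight $1+|g_j|$ to the edge that is cut when $\xi_j=0$, and weight $1+|g_j|+g_j$ to the other edge. Then add the unused part of $g_0$ to both edges of one vertex.

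We want the total mean and variance of a cut to be
$$\mu=L-a,\qquad v=b+2La+L^2.$$
The function $\mu$ is affine, with constant term $L$ and other coefficients bounded by $2^{O(n)}$. After subtracting the contribution of the edges $p_ip_j'$, the function $v$ is also affine. Its constant term is at least $L^2-2^{O(n)}$, and its other coefficients are bounded by $2^{O(n)}L$. Both functions satisfy (7) when $L=2^{Cn}$ for a sufficiently large absolute integer $C$. The construction has polynomial size.

Finally, put $r=2L$. Then $r-\mu=L+a>0$ and $v-(r-\mu)^2=b-a^2$. By (2) and (6), a good cut exists if and only if $F$ has the required independent set. Lemma 1 completes the reduction. $\square$
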